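# The output of stochastic gradient descent has a smooth density on the interpolation manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic gradient descent on an overparameterized least-squares problem. The data, the initialization and the step sizes are fixed, and only the order of the examples is random. Under a bracket condition, we prove that for small learning rates the limit point has a density, of any prescribed finite smoothness, on the manifold of interpolating parameters. Smoothness is proved for initializations near the manifold, and absolute continuity for arbitrary ones. The results hold for almost every exponentially decaying perturbation of a constant learning rate, however small. We verify the bracket condition for fully connected networks of any depth.

## 1 Introduction

An overparameterized model can fit its training set in a continuum of ways, and stochastic gradient descent (SGD) selects one of them. Two runs that differ only in the order of the examples usually select different ones. The implicit bias of SGD is therefore described by a probability measure on the set of interpolating parameters. We ask whether this measure is a fractal or has a density.

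Let $r=(r_1,\dots,r_n):\mathbb R^N\to\mathbb R^n$ be the *residuals* of a model on $n<N$ examples, and let $\ell_i=r_i^2/2$. Given $w_0$ and step sizes $\eta_t$, the algorithm is
$$
w_{t+1}=w_t-\eta_t\nabla \ell_{i_t}(w_t),\qquad t=0,1,2,\dots \tag{1}
$$
The *ordering* $\omega=(i_t)$ is either i.i.d. uniform (sampling with replacement) or a concatenation of independent uniform permutations (random reshuffling). We write $\mu$ for the law of $w_\infty=\lim w_t$, on the event that the limit exists.

There are several reasons to expect $\mu$ to be thin. For a linear model it is a point mass. In general, $w_t$ takes at most $n^t$ values, as in the construction of a Cantor set. Camuto et al. (2021) used this kind of structure to bound the dimension of the law of SGD from above, and derived generalization bounds from it. Moreover, the sampling noise spans at most $n-1$ directions, while the interpolating parameters form a manifold of dimension $N-n$, which may be far larger. To our knowledge, it has remained open whether the order of the examples can make the output of a neural network fill all these dimensions.

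We show that it does when the learning rate is small and the schedule is generic. The result concerns the recursion (1) itself, with no diffusion approximation and no added noise.

Section 2 contains the assumptions and two lemmas. The main results are stated in Section 3 and compared with earlier work in Section 4. Section 5 treats neural networks, and Section 6 contains the proofs.

## 2 Preliminaries and assumptions

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm. The set of regular interpolators,
$$
\mathcal M=\{w: r(w)=0,\ \nabla r_1(w),\dots,\nabla r_n(w)\text{ linearly independent}\},
$$
is a manifold of dimension $N-n$. Densities on $\mathcal M$ refer to its volume measure. Given $w^*\in\mathcal M$, put $K_{ij}=\nabla r_i(w^*)\cdot\nabla r_j(w^*)$ and $\bar\eta=1/\max_iK_{ii}$.

Vector fields are *bracket generating* at a point if they and their iterated Lie brackets span the whole space there. A property is *generic* if it holds outside the zero set of a nonzero analytic function, and hence on a dense open set of full measure. Analytic fields that are bracket generating at one point are so generically.

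### 2.2 Assumptions

**Assumption 1.** The map $r$ is real analytic on $\mathbb R^N$.

The next condition excludes linear models. Section 5 verifies it for neural networks.

**Assumption 2.** The point $w_0$ belongs to the open set $U$ on which the fields $\nabla\ell_i-\nabla\ell_j$, $1\le i,j\le n$, are bracket generating.

Finally, we specify the schedules.

**Assumption 3.** For some $0<\kappa\le\eta$, $\gamma\ge0$ and $u\in[0,1]^{\mathbb N}$,
$$
\eta_t=\eta+\kappa e^{-\gamma t}u_t .
$$

"Almost every $u$" refers to the product of Lebesgue measures. The sequence $u$ is held fixed in the definition of $\mu$.

### 2.3 Preliminaries on single runs and pairs of runs

We use the following special case of a theorem of Güntürk and Thao (2019).

**Theorem 4.** *Let $P_1,\dots,P_n$ be orthogonal projections in a finite-dimensional real inner product space. There is $C$ such that every sequence $z^{(s+1)}=P_{j_s}z^{(s)}$ satisfies $\sum_s\|z^{(s+1)}-z^{(s)}\|\le C\|z^{(0)}\|$.*

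It implies that no ordering can take SGD far from a regular interpolator. We allow complex initial points, using the holomorphic extension of (1), because this yields bounds on derivatives.

**Lemma 5.** *Suppose Assumption 1 holds and $w^*\in\mathcal M$. There are $\rho>0$ and $C_0\ge1$ such that, for every $w_0\in\mathbb C^N$ with $|w_0-w^*|<\rho$, every ordering, all step sizes in $[0,\bar\eta]$ and all $t$,*
$$
|w_t-w^*|\le C_0|w_0-w^*|,\qquad \sum_{s\ge t}|w_{s+1}-w_s|\le C_0|r(w_t)|.
$$
*If $\inf_t\eta_t>0$ and every index occurs infinitely often, then $r(w_\infty)=0$.*

We will compare two runs with the same step sizes and independent orderings. Their joint state is $v=(w,w')\in\mathbb R^{2N}$. For a *letter* $e=(i,j)$ put
$$
Y_e(v)=-(\nabla\ell_i(w),\nabla\ell_j(w')),\qquad \Gamma_e(v,a)=v+aY_e(v).
$$
For a *word* $\mathbf e=(e_1,\dots,e_L)$ and $a\in\mathbb R^L$, let $\Gamma_{\mathbf e}(v,a)$ be the result of applying $\Gamma_{e_1}(\cdot,a_1),\dots,\Gamma_{e_L}(\cdot,a_L)$ in turn. The *basic word* lists the letters $(i,i+j\bmod n)$, $i=1,\dots,n$, successively for $j=0,\dots,n-1$. It contains every letter and can occur under both sampling schemes.

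The second lemma provides a quantity $|Q|$ that measures how well the step sizes move the pair in all $2N$ directions. Its main property is that it decays at most at a rate proportional to the learning rate.

**Lemma 6.** *Suppose Assumption 1 holds and $w^*\in\mathcal M$. There are a repetition $\mathbf e$ of the basic word, of length $L$, a vector-valued analytic function $Q$ on $\mathbb R^{2N}$, a neighborhood $\mathcal V$ of $(w^*,w^*)$, integers $A,L_0\ge1$ and constants $c_1,C_1,h_0>0$ such that the following hold for $v\in\mathcal V$.*

1. *If $v\in U\times U$, then $Q(v)\ne0$.*
2. *For every letter $e$ and $a\in[0,h_0]$, we have $|Q(\Gamma_e(v,a))|\ge \exp(-C_1a)|Q(v)|$.*
3. *Let $\eta,h\in(0,h_0]$, and cut $[\eta,\eta+h]^L$ into $A^L$ equal closed cubes. On at least one of them, all $2N$ singular values of $\partial_a\Gamma_{\mathbf e}(v,a)$ are at least $c_1h^{L_0}|Q(v)|$.*

## 3 Regularity of the law of the limit

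Our main result holds for both sampling schemes.

**Theorem 7.** *Suppose Assumption 1 holds and $w^*\in\mathcal M$. There are an open ball $B$ centered at $w^*$ and numbers $\varepsilon_m>0$, $m=0,1,2,\dots$, with the following property. Let $w_0\in B$, and let Assumptions 2 and 3 hold with $\eta,\gamma\le\varepsilon_m$. Then, for almost every $u$:*

*(a) SGD converges almost surely to a point of $\mathcal M$, and $\mu$ has a compactly supported density of class $C^m$ on $\mathcal M$.*

*(b) There is a nonempty open subset of $\mathcal M$, each point of which is the limit of (1) for some ordering allowed by the sampling scheme.*

Absolute continuity does not require the initialization to be near $\mathcal M$.

**Theorem 8.** *Suppose Assumption 1 holds and $\mathcal K\subset\mathcal M$ is compact. There is $\varepsilon>0$ such that, whenever Assumptions 2 and 3 hold with $\eta,\gamma\le\varepsilon$, the restriction of $\mu$ to $\mathcal K$ is absolutely continuous for almost every $u$.*

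A restriction on the learning rate is necessary, as a covering argument shows.

**Proposition 9.** *Suppose Assumption 1 holds and $w_0$ is sufficiently close to $w^*\in\mathcal M$. For sampling with replacement and any fixed step sizes in $[\eta,\bar\eta]$, the measure $\mu$ is carried by a set of Hausdorff dimension at most $4n\log n/(\eta\lambda_{\min}(K))$.*

Thus, if $N-n>4n\log n/(\bar\eta\lambda_{\min}(K))$, the same problem has a singular output law at large learning rates and a smooth one at small learning rates.

**Remark 10** (On the schedule). The amplitude $\kappa$ may be arbitrarily small. The decay rate $\gamma$ need not shrink with $\eta$, so the perturbation may decay much faster than the training loss. Our proof does not cover the exactly constant schedule $\kappa=0$, and it gives no explicit value of $\varepsilon_m$.

**Remark 11** (On implicit bias). Under Theorem 7, a Lipschitz image of $\mathbb R^j$ with $j<N-n$ contains the output with probability zero. In particular, the output cannot be described as the minimizer of a regularizer with fewer than $N-n$ random hyperparameters, if that minimizer is a Lipschitz function of them. By part (b), an analytic identity satisfied by the outputs of all orderings holds on an entire component of $\mathcal M$.

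## 4 Related literature

Chatterjee (2022) proves convergence of gradient descent by bounding the length of the trajectory in terms of the initial loss, so that it never leaves a ball. An and Lu (2023) and Lugosi and Nualart (2024) develop stochastic versions of this confinement argument. Lemma 5 uses the same principle, with a norm obtained from Theorem 4 so that it applies to every ordering.

Camuto et al. (2021) view SGD as an iterated function system and bound the dimension of its invariant measure by a ratio of entropy to contraction. Proposition 9 is the analogous bound for the limit point. Theorem 7 goes in the opposite direction and gives the largest possible dimension.

Chemnitz and Engel (2024) describe the support of the limit when the initialization itself has a positive density. Here the initialization is a single point. Pesme, Pillaud-Vivien and Flammarion (2021) identify the limit of a diffusion model of SGD on diagonal linear networks as the minimizer of an explicit random potential. Shumailov et al. (2021) show experimentally that reordering the data can manipulate a trained network, and Theorem 7(b) is a local exact statement of this kind.

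Our question is a nonlinear relative of the problem of Bernoulli convolutions, the laws of $\sum_t\pm\lambda^t$. Erdős (1940) proved that their densities have any prescribed finite smoothness for almost every $\lambda$ close enough to $1$. Solomyak (1995) proved absolute continuity for almost every $\lambda\in(1/2,1)$. Peres, Simon and Solomyak (2006) treated systems on the line whose contraction ratios are perturbed at each step and then frozen. We take from this literature the idea of averaging over parameters while comparing two independent codings. The maps in (1), however, are nonlinear and have a common manifold of fixed points, and $\mu$ has no convolution structure.

The rank argument in Lemma 6 is classical in control theory (Krener, 1974; Jakubczyk and Sontag, 1990). Bakhtin and Hurth (2012) use such arguments to obtain densities for randomly switched flows, and Benaïm and Tough (2022) obtain smoothness under fast switching. In those works the continuously distributed switching times are part of the randomness. In ours, the only randomness in $\mu$ is a sequence of symbols from a finite alphabet.

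Barbieri, Bonforte and Ibarrondo (2025) emphasize the difficulty caused by the low rank of the noise of SGD. Lie algebras of network gradients are studied by Marcotte, Gribonval and Peyré (2023) and by Zhao, Luo and Zhang (2025), who allow all possible inputs. Proposition H.2 of the preprint *Beyond Homogeneity* shows that some finite set of inputs suffices to exclude additional conservation laws. Assumption 2 concerns differences of loss gradients on the given training set, so we verify it directly.

## 5 Application to deep neural networks

Consider a fully connected network $\beta(w,\cdot):\mathbb R^d\to\mathbb R$ with at least one hidden layer, biases in all layers and an affine output layer. All weights and biases are trained. The activation $\sigma$ is tanh, the logistic sigmoid, softplus, GELU or SiLU. The residuals are $r_i(w)=\beta(w,x_i)-y_i$.

Write $\bar x_i=(x_i,1)$, and let $W$ be the first weight matrix with its bias appended as a last column. Every gradient step changes the rows of $W$ by vectors in the span of the $\bar x_i$. Training thus takes place in an affine space $\mathcal A$, obtained by fixing the components of these rows orthogonal to that span. We identify $\mathcal A$ isometrically with $\mathbb R^N$. For $n\ge d+1$ generic inputs, it is the whole parameter space.

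**Theorem 12.** *Let $d\ge4$ and $n\ge5$, and let every hidden layer have at least three neurons. For Lebesgue-almost every data set $(x_i,y_i)_{i\le n}$ and every such space $\mathcal A$, Assumption 2 holds for generic $w_0\in\mathcal A$, and every interpolator in $\mathcal A$ belongs to $\mathcal M$. Hence, if $N>n$, Theorems 7 and 8 apply to generic initializations.*

**Remark 13** (On the number of examples). There is no upper bound on the depth or the widths. With five examples, the noise has rank at most four at each step, and the output still has a density in $N-5$ dimensions.

## 6 Proofs

Throughout, we translate $w^*$ to the origin.

**Proof of Lemma 5.** Let $K_i$ be the $i$th column of $K$. The map $P_iz=z-z_iK_i/K_{ii}$ is the orthogonal projection onto $\{z_i=0\}$ for the inner product $z^\top K^{-1}z'$. It moves $z$ by the distance $|z_i|/\sqrt{K_{ii}}$. For $z\in\mathbb C^n$ define
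$$
\|z\|_*=\sup_{(j_s)}\sum_{s\ge0}\frac{|z^{(s)}_{j_s}|}{K_{j_sj_s}},\qquad z^{(0)}=z,\quad z^{(s+1)}=P_{j_s}z^{(s)}.
$$
This is finite by Theorem 4, applied to real and imaginary parts, and it is a norm. Sequences with $j_0=i$ give $\|P_iz\|_*\le\|z\|_*-|z_i|/K_{ii}$. By convexity,
$$
\|z-az_iK_i\|_*\le\|z\|_*-a|z_i|\qquad(0\le a\le\bar\eta).
$$

For complex $w$ with $|w|<\delta$, the point $w^+=w-ar_i(w)\nabla r_i(w)$ satisfies
$$
r(w^+)=r(w)-ar_i(w)\big(K_i+O(\delta)\big). \tag{2}
$$
Hence, for small $\delta$,
$$
\|r(w^+)\|_*\le\|r(w)\|_*-\tfrac12a|r_i(w)|,\qquad |w^+-w|\le Ca|r_i(w)|.
$$
Summing, the path from time $t$ up to and including the first exit from $\{|w|<\delta\}$ has length at most $C|r(w_t)|$. Since $|r(w_0)|\le C|w_0|$, there is no exit when $|w_0|$ is small, and both bounds follow. The last claim follows from $\sum_t\eta_t|r_{i_t}(w_t)|<\infty$. ∎

**Proof of Lemma 6.** By a *minor* of a word $\mathbf f$ we mean a $2N\times2N$ minor $\Delta(v,a)$ of $\partial_a\Gamma_{\mathbf f}(v,a)$. Its Taylor coefficients in $a$ at $a=0$ are analytic functions of $v$. Let $\mathcal I$ be the ideal generated by all these coefficients, for all words, in the ring of germs of analytic functions at $v=0$.

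This ring is Noetherian, so finitely many coefficients $Q_1,\dots,Q_J$ generate $\mathcal I$. Put $Q=(Q_1,\dots,Q_J)$. If $\mathbf f$ is a subsequence of $\mathbf f'$, setting the extra step sizes to zero shows that each coefficient for $\mathbf f$ is also one for $\mathbf f'$. We may therefore take all the $Q_l$ from one word $\mathbf e$, consisting of at least $2N$ copies of the basic word. Let $L_0\ge1$ bound their orders as Taylor coefficients.

Suppose that all the Taylor coefficients in $a$ of an analytic germ $f(v,a)$ lie in $\mathcal I$. Then
$$
f(v,a)=\sum_lf_l(v,a)Q_l(v)\quad\text{for some analytic germs }f_l. \tag{3}
$$
Indeed, $f$ belongs to $(Q_1,\dots,Q_J)+\mathfrak m^j$ for every $j$, where $\mathfrak m$ is the maximal ideal of germs in $(v,a)$, and Krull's intersection theorem applies. We use (3) for finitely many $f$, so the representations hold on a common neighborhood. This determines $\mathcal V$ and a first value of $h_0$.

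*Part 1.* Differences of the $Y_e$ include $(\nabla\ell_i-\nabla\ell_j,0)$ and $(0,\nabla\ell_i-\nabla\ell_j)$. So the $Y_e$ are bracket generating on $U\times U$.

Fix $v\in U\times U$. Let $j_q$ be the maximal rank of $a\mapsto\Gamma_{\mathbf f}(v,a)$ when $\mathbf f$ consists of $q$ basic words, with $j_0=0$. By analyticity, this rank is attained arbitrarily near $a=0$. By the constant rank theorem, some open set of $a$ is mapped submersively onto a $j_q$-dimensional submanifold of $U\times U$.

If $j_q<2N$, some $Y_e$ fails to be tangent to this submanifold at some point, since otherwise all brackets would be tangent. Appending a basic word with zero step sizes adds $Y_e$ as a column of the Jacobian, so $j_{q+1}>j_q$. Thus some minor $\Delta(v,\cdot)$ of $\mathbf e$ is a nonzero analytic function. By (3), this is impossible if $v\in\mathcal V$ and $Q(v)=0$.

*Part 2.* Let $Q_l$ be the coefficient of $a^\alpha$ in the minor $\Delta$. The function $\Delta(\Gamma_e(v,s),a)$ is a minor of the word $(e,\mathbf e)$. Hence all the Taylor coefficients in $s$ of $Q_l(\Gamma_e(v,s))$ lie in $\mathcal I$. Applying (3) to $(Q_l(\Gamma_e(v,s))-Q_l(v))/s$ gives
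$$
|Q(\Gamma_e(v,s))-Q(v)|\le C|s|\,|Q(v)|.
$$
The claim follows for small $h_0$.

*Part 3.* Take $l$ with $|Q_l(v)|\ge|Q(v)|/\sqrt J$, and let $\Delta,\alpha$ be as above. By (3), the derivatives of $\Delta$ in $a$ up to order $L_0+1$ are bounded by $C|Q(v)|$. For small $h_0$ it follows that $|\partial_a^\alpha\Delta(v,\eta\mathbf 1)|\ge c|Q(v)|$.

Let $P$ be the Taylor polynomial of degree $L_0$ of $b\mapsto\Delta(v,\eta\mathbf 1+hb)$. One of its coefficients has modulus at least $ch^{L_0}|Q(v)|$. By equivalence of norms on polynomials of degree at most $L_0$, on $[0,1]^L$ we have
$$
\sup|P|\ge c'h^{L_0}|Q(v)|,\qquad \sup|\nabla P|\le C\sup|P|.
$$
So, for a fixed large $A$, the bound $|P|\ge\frac12\sup|P|$ holds on one of the $A^L$ cubes. The Taylor remainder is at most $Ch^{L_0+1}|Q(v)|$. For small $h_0$ we obtain $|\Delta|\ge\frac14c'h^{L_0}|Q(v)|$ on that cube. As $\partial_a\Gamma_{\mathbf e}$ is bounded, its smallest singular value is at least a constant times $|\Delta|$. ∎

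**Proof of Theorem 7.** Let $T$ be the tangent space of $\mathcal M$ at $0$, and let $\pi$ be the orthogonal projection onto $T$.

*Step 1: dependence of the limit on the current point.* Fix any ordering and any step sizes in $[0,\bar\eta]$. Let $\Pi(w)$ be the limit of the run started at $w$. By Lemma 5, $\Pi$ is a pointwise limit of uniformly bounded holomorphic maps on $\{|w|<\rho\}$, so it is holomorphic. Cauchy's estimates bound its derivatives of each order on $\{|w|\le\rho/2\}$, uniformly over orderings and step sizes.

Since $\Pi$ fixes the points of $\mathcal M$, we have $D\Pi(0)\zeta=\zeta$ for $\zeta\in T$. There is therefore a uniform $\rho_1\le\rho/2$ such that
$$
|\nabla(\zeta\cdot\Pi)(w)|\ge\tfrac12\qquad\text{for real }|w|\le\rho_1\text{ and unit }\zeta\in T. \tag{4}
$$
Decrease $\rho_1$ so that pairs of such points lie in $\mathcal V$. Decrease it further so that the real zeros of $r$ with $|w|\le\rho_1$ lie in an open part of $\mathcal M$ on which $\pi$ is an analytic chart.

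Let $B$ have radius $\rho_1/C_0$. Assume $2\eta\le\min(\bar\eta,h_0,1)$ and $\gamma\le L^{-2}$. By Lemma 5, every run from $B$ stays in $\{|w|\le\rho_1\}$, and almost surely its limit is in $\mathcal M$.

*Step 2: a partition of unity.* Let $\Omega$ be any measurable set of orderings that does not depend on $u$. Let $\nu_u$ be the law of $\pi w_\infty$ on the event $\omega\in\Omega$. For the purpose of the proof, let $u$ be random, and take two independent orderings $\omega,\omega'$. For $\xi\in T$,
$$
\mathbb E_u|\widehat{\nu_u}(\xi)|^2=\mathbb E\Big[\mathbf 1_\Omega(\omega)\mathbf 1_\Omega(\omega')\,e^{\mathrm i\xi\cdot(w_\infty-w'_\infty)}\Big]. \tag{5}
$$
Write $v_t=(w_t,w_t')$. Parts 1 and 2 of Lemma 6 give the deterministic bound
$$
|Q(v_t)|\ge e^{-2C_1\eta t}|Q(v_0)|>0. \tag{6}
$$

Divide time into blocks $[bL,(b+1)L)$, $b=0,1,\dots$. The letters and step sizes of different blocks are independent under both schemes. The vector $a$ of step sizes in block $b$ is uniform on a box. This box contains the cube $[\eta,\eta+h_b]^L$, where $h_b=\kappa e^{-\gamma(b+1)L}$, and the cube has probability at least $e^{-\gamma L^2}\ge e^{-1}$.

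Fix a smooth $\chi:\mathbb R^L\to[0,1]$ with compact support in $(0,1)^L$ and integral $1/2$. If the letters of block $b$ do not spell $\mathbf e$, set $\chi_b=0$. Otherwise, take the first small cube provided by part 3 of Lemma 6 for $v=v_{bL}$ and $h=h_b$. Let $\chi_b$ be $\chi$ rescaled to that cube and evaluated at $a$. Then
$$
\mathbb E[\chi_b\mid\text{earlier blocks}]\ge p:=n^{-2L}A^{-L}/(2e).
$$
The number $p$ does not depend on $\eta,\gamma,\kappa$ or $w_0$. With $Z_b=\prod_{b'<b}(1-\chi_{b'})$, we get
$$
\mathbb EZ_b\le(1-p)^b,\qquad\sum_{b\ge0}Z_b\chi_b=1\quad\text{a.s.} \tag{7}
$$

*Step 3: integration by parts.* Fix $b$ and write $\xi=|\xi|\zeta$. Condition on both orderings and on all step sizes outside block $b$. This fixes $Z_b$, $v_{bL}$ and the small cube. If the block spells $\mathbf e$, then
$$
\zeta\cdot(w_\infty-w'_\infty)=\Theta(a):=\Psi(\Gamma_{\mathbf e}(v_{bL},a)),\qquad \Psi(w,w')=\zeta\cdot\Pi(w)-\zeta\cdot\Pi'(w'),
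$$
where $\Pi,\Pi'$ are the limit maps of the two runs after the block.

By Step 1, the derivatives of $\Theta$ of each order are uniformly bounded. By (4), (6) and Lemma 6, on the support of $\chi_b$,
$$
|\nabla\Theta|\ge\delta_b:=\min\Big\{1,\ \tfrac12c_1h_b^{L_0}e^{-2C_1\eta bL}|Q(v_0)|\Big\}.
$$
The derivatives of order $q$ of $\nabla\Theta/|\nabla\Theta|^2$ are $O(\delta_b^{-1-q})$ there, and those of $\chi_b$ are $O(h_b^{-q})$. Integrate by parts $j$ times along this field. There are no boundary terms, and the density of $a$ is constant. We obtain
$$
\big|\mathbb E_a[\chi_be^{\mathrm i|\xi|\Theta}]\big|\le C(j)\,\big(|\xi|\delta_b^2h_b\big)^{-j}\le C'|\xi|^{-j}e^{jC_2(\eta+\gamma)b}.
$$
Here $C_2=L\max(4C_1,2L_0+1)$. The constant $C'$ may depend on $j,\kappa,w_0$, but not on $b$, $\xi$ or the conditioning. Inserting (7) into (5) yields
$$
\mathbb E_u|\widehat{\nu_u}(\xi)|^2\le C'|\xi|^{-j}\sum_{b\ge0}e^{-pb+jC_2(\eta+\gamma)b}.
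$$

*Step 4: conclusion.* Take $j=2(N+m+1)$. Choose $\varepsilon_m$ so that the restrictions of Step 1 hold and $2jC_2\varepsilon_m<p$. The series then converges. Since $|\widehat{\nu_u}|\le1$, the Cauchy–Schwarz inequality gives
$$
\mathbb E_u\int_T(1+|\xi|)^m|\widehat{\nu_u}(\xi)|\,d\xi<\infty .
$$
By Fourier inversion, $\nu_u$ has a $C^m$ density for almost every $u$. Taking $\Omega$ to be the set of all orderings and using the chart $\pi$ proves (a).

For (b), choose a compact set $\Omega$ of allowed orderings that has positive probability and in which every index occurs infinitely often. Under reshuffling, take all allowed orderings. With replacement, require each of the consecutive time intervals of lengths $n,n+1,\dots$ to contain every index.

If $\omega\in\Omega$, then $r(w_t)\to0$. By Lemma 5, any ordering that agrees with $\omega$ before time $t$ has its limit within $C_0|r(w_t)|$ of $w_t$. Thus $\omega\mapsto\pi w_\infty$ is continuous on $\Omega$. Its image is compact, so it contains the support of $\nu_u$. This support has nonempty interior, because $\nu_u$ has a nonzero continuous density. ∎

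**Proof of Theorem 8.** Cover $\mathcal K$ by finitely many balls from Theorem 7, and let $\varepsilon$ be the least of their constants $\varepsilon_0$.

Fix a prefix $(i_0,\dots,i_{t-1})$ with $t$ a multiple of $n$. The point $w_t$ is an analytic function of $(\eta_0,\dots,\eta_{t-1})\in\mathbb R^t$, equal to $w_0$ at the origin. Some determinant of brackets is nonzero at $w_0$, so $w_t\in U$ for almost every $u$.

The remaining schedule satisfies Assumption 3 with amplitude $\kappa e^{-\gamma t}$. By Theorem 7 and Fubini's theorem, for almost every $u$, the law of $w_\infty$ given this prefix is absolutely continuous whenever $w_t$ lies in one of the balls. There are countably many prefixes, and every run converging to a point of $\mathcal K$ has a prefix that ends in one of the balls. Hence each null subset of $\mathcal K$ has probability zero. ∎

**Proof of Proposition 9.** Let $E(w)=r(w)^\top K^{-1}r(w)$ and $\lambda=\lambda_{\min}(K)$. By (2) and $aK_{ii}\le1$,
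$$
E(w^+)\le E(w)-ar_i(w)^2+C\delta a|r(w)|^2 .
$$
By Lemma 5 we may assume $C\delta\le1/(2n)$ along the run. Averaging over $i$ and using $|r|^2\ge\lambda E$ gives $\mathbb E\,E(w_t)\le e^{-\eta\lambda t/(2n)}E(w_0)$.

Let $0<\tau<\eta\lambda/(4n)$. By Lemma 5 and the Borel–Cantelli lemma, almost surely $|w_\infty-w_t|\le e^{-\tau t}$ for all large $t$. As $w_t$ takes at most $n^t$ values, these limits form a set of Hausdorff dimension at most $(\log n)/\tau$. Now let $\tau\uparrow\eta\lambda/(4n)$. ∎

The proof of Theorem 12 needs some notation and three lemmas. Let $d_1$ be the width of the first hidden layer, and let $\theta$ collect the parameters of the later layers. Write
$$
\beta(w,x)=F(W\bar x;\theta),\qquad F(z;\theta)=H(\sigma(z);\theta),\qquad g=\nabla_zF,\qquad\psi=\nabla_\theta F .
$$
Here $H$ is a network with one hidden layer fewer, or an affine function.

Suppose $n\le d+1$ and the $\bar x_i$ are linearly independent, with Gram matrix $G$. On $\mathcal A$ write $W=W^\perp+\sum_is_i\bar x_i^\top$, where $W^\perp\bar x_i=0$ for all $i$. Then $z_i:=W\bar x_i=\sum_jG_{ij}s_j$. Both $(s,\theta)$ and $(z,\theta)$ are coordinates on $\mathcal A$. The gradient of $r_i$ is the field
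$$
V_i=X_i+\psi(z_i;\theta)\cdot\partial_\theta,\qquad X_i=g(z_i;\theta)\cdot\partial_{s_i}=\sum_jG_{ij}\,g(z_i;\theta)\cdot\partial_{z_j}. \tag{8}
$$
In the coordinates $(z,\theta)$, these fields make sense for every symmetric matrix $G$, and their brackets are polynomial in $G$. If we fix the $s_j$ with $j\notin I$, the fields with $i\in I$ form the system (8) for the examples in $I$, in the coordinates $((z_i)_{i\in I},\theta)$.

Given $a\in\mathbb R^{d_1}$, we can use one neuron per layer to find parameters $\theta_\delta$ such that $H(t;\theta_\delta)=\varphi(\delta a\cdot t)$, with $\varphi$ analytic and $\varphi'(0)=1$. As $\delta\to0$,
$$
\delta^{-1}\nabla_tH(t;\theta_\delta)\to a,\qquad\delta^{-1}g(z;\theta_\delta)\to\big(a_k\sigma'(z^k)\big)_{k\le d_1}, \tag{9}
$$
locally uniformly with all derivatives. Superscripts denote coordinates of vectors of neurons. In particular, for generic $\theta$ the components of $g(\cdot\,;\theta)$ are linearly independent functions.

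**Lemma 14.** *For $n=2$ and generic $(G,\theta,z_1,z_2)$, the fields $X_1,X_2$ are bracket generating in $\mathbb R^{2d_1}$.*

**Proof.** It suffices to give one example, and we may use the limit (9). Take $G_{11}=G_{22}=0$ and $G_{12}=1$. On the coordinates $(x,y)=(z_1^k,z_2^k)$ of neuron $k$, the fields are $a_kR$ and $a_kR'$, where $R=\sigma'(x)\partial_y$ and $R'=\sigma'(y)\partial_x$. By induction,
$$
\operatorname{ad}_R^qR'=\sigma'(x)^q\sigma^{(q+1)}(y)\,\partial_x-q\,\sigma'(x)^{q-1}\sigma''(x)\sigma^{(q)}(y)\,\partial_y .
$$
Exchanging $x$ and $y$ gives $\operatorname{ad}_{R'}^qR$. At $x=y$, the determinant of these two vectors is
$$
(\sigma')^{2q-2}\big[(\sigma'\sigma^{(q+1)})^2-q^2(\sigma''\sigma^{(q)})^2\big].
$$

As $x\to-\infty$, for $q\ge1$, the derivative $\sigma^{(q)}(x)$ is asymptotic to $2^{q+1}e^{2x}$ for tanh, to $e^x$ for the sigmoid and softplus, to $xe^x$ for SiLU, and to $-(-x)^qe^{-x^2/2}/\sqrt{2\pi}$ for GELU. In each case $\sigma'\sigma^{(q+1)}/(\sigma''\sigma^{(q)})\to1$. So the determinant is nonzero for $q=2,\dots,d_1+1$ and very negative $x$.

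Put every neuron at this point $(x,x)$. The brackets then span $(a_k^{q+1})_k\otimes\mathbb R^2$ for each such $q$. For distinct nonzero $a_k$, these spaces span $\mathbb R^{2d_1}$ by the Vandermonde determinant. ∎

**Lemma 15.** *There is a nonempty open set of $\theta$ with the following property. If $S$ is a symmetric matrix and $\lambda,c$ are vectors such that*
$$
\lambda\cdot\psi(z;\theta)=g(z;\theta)\cdot(Sz+c)\qquad\text{for all }z\in\mathbb R^{d_1}, \tag{10}
$$
*then $S=0$ and $c=0$.*

**Proof.** *GELU and SiLU.* Near the minimizer $x_*$ of $\sigma$, the function $\sigma-\sigma(x_*)$ is an even power of an analytic coordinate. Changing the sign of this coordinate gives an analytic involution $\iota$ with $\sigma\circ\iota=\sigma$, $\iota(x_*)=x_*$ and $\iota'(x_*)=-1$. By (9), on a nonempty open set of $\theta$, all $\partial_kH$ are positive near $\sigma(x_*)\mathbf 1$.

Work near $z=x_*\mathbf 1$. Let $D_k$ subtract from a function its value with $z^k$ replaced by $\iota(z^k)$. Functions of $\sigma(z)$ behave as constants under $D_k$. Apply $D_kD_l$ to (10), with $k\ne l$, and set $z^k=z^l=x\neq x_*$. We get
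$$
S_{kl}\,(\partial_kH+\partial_lH)\,\big(\sigma'(x)-\sigma'(\iota x)\big)(x-\iota x)=0 .
$$
The last three factors are nonzero, so $S$ is diagonal.

Now apply $D_k$ alone and use $\sigma'(x)=\sigma'(\iota x)\iota'(x)$. This gives $\iota'(x)(S_{kk}x+c_k)=S_{kk}\iota(x)+c_k$. At $x_*$ we find $S_{kk}x_*+c_k=0$. If $S_{kk}\ne0$, the equation forces $\iota(x)=2x_*-x$. Then $\sigma$ would be symmetric about $x_*$, which is false. So $S=0$ and $c=0$.

*Tanh, sigmoid and softplus.* Take $\theta$ such that the components of $g$ are independent. Where all $\operatorname{Re}z^k$ are very negative, $g$ and $\psi$ extend holomorphically with period $2\pi\mathrm i$ in each coordinate. Shifting $z^k$ by this period in (10) shows that $g$ is orthogonal to the $k$th column of $S$. Thus $S=0$.

Next, $\sigma'=\phi(\sigma)$, where $\phi(t)$ is $1-t^2$, $t-t^2$ or $1-e^{-t}$, respectively. By analytic continuation,
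$$
\sum_kc_k\phi(t^k)\,\partial_kH(t)=\lambda\cdot\nabla_\theta H(t)\qquad(t\in\mathbb R^{d_1}). \tag{11}
$$
If $H$ is affine with nonzero weights, the right side is affine in $t$, and so $c=0$.

Otherwise write $H(t)=\tilde H(\sigma(\tilde Wt+\tilde b))$. Choose the entries of $\tilde W$ distinct and in $(0,1)$. Choose $\tilde H$ with all partial derivatives nonzero at $\sigma(-\infty)\mathbf 1$. These conditions define a nonempty open set.

Set $t^k=-\tau$ and the other coordinates of $t$ to zero, and let $\tau\to\infty$. Then (11) reads
$$
c_k\phi(-\tau)\,\partial_kH=f_0(\tau)+\tau f_1(\tau),
$$
where $f_0,f_1$ are convergent power series in the variables $e^{-\tilde W_{lk}\tau}$. The right side is either zero or asymptotic to $C\tau^je^{-\alpha\tau}$, with $C\ne0$, $j\in\{0,1\}$ and $\alpha\ge0$.

Let $\alpha_0=\min_l\tilde W_{lk}<1$. If $c_k\ne0$, the left side is asymptotic to a nonzero multiple of $\tau^2e^{-2\alpha_0\tau}$, $\tau^2e^{-\alpha_0\tau}$ or $e^{(1-\alpha_0)\tau}$, respectively. None of these has the required form, so $c=0$. ∎

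**Lemma 16.** *Let $d\ge3$ and $3\le n\le d+1$, and let all hidden widths be at least three. For generic inputs, $V_1,\dots,V_n$ are generically bracket generating on $\mathcal A$.*

**Proof.** We use induction on the depth. We may assume that the fields $\nabla_\theta H(t;\theta)$, $t\in\mathbb R^{d_1}$, are generically bracket generating in $\theta$. This is clear if $H$ is affine. Otherwise it is the lemma for $H$ with $d_1+1$ inputs. By analyticity in $t$, these fields have the same pointwise span as the fields $\psi(z;\theta)$, $z\in\mathbb R^{d_1}$.

*Step 1: slowing down the later layers.* Let $n=3$. Gram matrices of inputs fill an open set of symmetric matrices, since $d\ge3$. So it suffices to find one symmetric $G$ for which (8) is bracket generating somewhere. Replacing $G$ by $G/\epsilon$ and multiplying the fields by $\epsilon$ gives
$$
V_i^\epsilon=X_i+\epsilon\,\psi(z_i;\theta)\cdot\partial_\theta .
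$$

Fix a generic $G$. In particular, its principal minors and the entries of $G^{-1}$ are nonzero. By Lemmas 14 and 15, there is a small open box $O$ of points $(z,\theta)$ on which:

- the conclusion of Lemma 15 holds;
- the brackets of each pair $X_i,X_j$ span the directions of $s_i$ and $s_j$;
- a fixed list of $3d_1$ brackets of the $X_i$ is a basis of the $z$-directions.

Call a field in $(z,\theta)$ *available* if it is analytic in $(z,\theta,\epsilon)$ and, for $\epsilon\ne0$, is a combination of brackets of the $V_i^\epsilon$ with analytic coefficients. Availability is preserved by brackets, by analytic combinations, and by division by $\epsilon$ when the quotient is analytic.

The $\theta$-component of every bracket of the $V_i^\epsilon$ is $O(\epsilon)$. Let $\partial_\alpha$ range over the $3d_1$ coordinate fields of $z$. After shrinking $O$, for small $\epsilon$ we obtain available fields
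$$
Z_\alpha=\partial_\alpha+\big(\epsilon f_\alpha(z,\theta)+O(\epsilon^2)\big)\cdot\partial_\theta .
$$

Let $\mathcal N$ be the set of values at $\epsilon=0$ of available fields with no $z$-component. It is closed under brackets. It is also closed under each $\partial_\alpha$, as one sees by bracketing with $Z_\alpha$. Write $X_i=\sum_\alpha X_i^\alpha\partial_\alpha$. Dividing $[Z_\alpha,Z_{\alpha'}]$ and $V_i^\epsilon-\sum_\alpha X_i^\alpha Z_\alpha$ by $\epsilon$ shows that
$$
\partial_\alpha f_{\alpha'}-\partial_{\alpha'}f_\alpha\in\mathcal N,\qquad\psi(z_i;\theta)-\sum_\alpha X_i^\alpha f_\alpha\in\mathcal N. \tag{12}
$$

*Step 2: $\mathcal N$ spans the $\theta$-directions.* Suppose $\lambda$ is orthogonal to all the values of $\mathcal N$ at one point $(z,\theta)\in O$. Keep $\theta$ fixed. By analyticity and closure under $\partial_\alpha$, the orthogonality holds for all $z$ in the box. By (12), there is then a function $\Phi(z)$ with $\partial_\alpha\Phi=\lambda\cdot f_\alpha$, and
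$$
X_i\Phi=\lambda\cdot\psi(z_i;\theta),\qquad i=1,2,3 .
$$

The coefficients and right sides of the first two equations do not involve $z_3$. So $X_1$ and $X_2$ annihilate $\nabla_{z_3}\Phi$, which is therefore locally a function of $s_3$ alone. By symmetry, $\nabla_{z_i}\Phi=\Lambda_i(s_i)$ for each $i$. Equality of mixed partial derivatives gives
$$
(G^{-1})_{ij}\,D\Lambda_i(s_i)=(G^{-1})_{ij}\,D\Lambda_j(s_j)^\top\qquad(i\ne j).
$$
Hence the $D\Lambda_i$ are constant, and $D\Lambda_1=D\Lambda_2^\top=D\Lambda_3=D\Lambda_1^\top$. They all equal one symmetric matrix $S$. It follows that, for some $c$,
$$
\lambda\cdot\psi(z_1;\theta)=g(z_1;\theta)\cdot\sum_jG_{1j}\Lambda_j(s_j)=g(z_1;\theta)\cdot(Sz_1+c).
$$
This extends to all $z_1$ by analyticity, and Lemma 15 gives $\lambda\cdot\psi(\cdot\,;\theta)\equiv0$.

Thus, at every point of $O$, the span of $\mathcal N$ contains $\psi(z';\theta)$ for all $z'$. On the open set where this span has maximal dimension, it is an involutive distribution. By the induction hypothesis it contains all $\theta$-directions. Together with the $Z_\alpha$, we obtain available fields that form a basis at some point for $\epsilon=0$, and hence for small $\epsilon\ne0$. This settles $n=3$.

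*Step 3: adding an example.* Suppose the claim holds for $n-1$ examples and fails for $n$. By Frobenius' theorem, near a generic point there is a function $\Phi$ with $d\Phi\neq0$ that is annihilated by all the fields. The brackets of the first $n-1$ fields span the directions of $s_1,\dots,s_{n-1},\theta$. So $\Phi=\Phi(s_n)$, and
$$
g(z_n;\theta)\cdot\nabla\Phi(s_n)=0 .
$$
Generically $G_{1n}\ne0$, so $(z_n,\theta)$ ranges over an open set while $s_n$ stays fixed. Independence of the components of $g$ gives $\nabla\Phi=0$, a contradiction. ∎

**Proof of Theorem 12.** Assumption 1 holds because $\sigma$ is analytic. The residuals and their gradients do not depend on the frozen part of $W$. By Sard's theorem, for almost all labels every interpolator is regular. For Assumption 2 we may suppose $n\le d+1$, since otherwise the first $d+1$ examples suffice. Recall that $\nabla\ell_i=r_iV_i$.

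First let $n=5$, with generic inputs and any $y_1,y_2$. For $i=3,4,5$ put $\epsilon_i=1/y_i$. Then
$$
-\epsilon_i(\nabla\ell_i-\nabla\ell_1)=V_i-\epsilon_i\big(F(z_i;\theta)V_i-r_1V_1\big).
$$
Determinants of brackets of these fields and of $r_1V_1-r_2V_2$ are polynomial in $(\epsilon_3,\epsilon_4,\epsilon_5)$. It therefore suffices to show that $V_3,V_4,V_5$ and $r_1V_1-r_2V_2$ are bracket generating somewhere.

If they are not, then near a generic point they annihilate a function $\Phi$ with $d\Phi\ne0$. By Lemma 16, $\Phi$ depends only on $(s_1,s_2)$. With $\alpha_i=\nabla_{s_i}\Phi$,
$$
\big(F(z_1;\theta)-y_1\big)\,g(z_1;\theta)\cdot\alpha_1=\big(F(z_2;\theta)-y_2\big)\,g(z_2;\theta)\cdot\alpha_2 .
$$
Fix $s_1,s_2$ and a generic $\theta$. Generically the block $(G_{ij})_{i\le2,\,j\ge3}$ has rank two, so $(z_1,z_2)$ ranges over an open set as $s_3,s_4,s_5$ vary. Both sides are therefore constant.

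By analyticity, the nonnegative function $(F-y_i)^2$ has a constant derivative in the direction $\alpha_i$ on all of $\mathbb R^{d_1}$. That constant must be zero. Since $F$ is nonconstant, $g\cdot\alpha_i\equiv0$, and so $\alpha_1=\alpha_2=0$. This contradiction proves the claim for $n=5$.

Further examples are added as in Step 3 of Lemma 16. Indeed, if $\Phi=\Phi(s_n)$ is annihilated by $r_nV_n-r_1V_1$, then $r_n\,g(z_n;\theta)\cdot\nabla\Phi(s_n)=0$, and $r_n$ is generically nonzero. ∎
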